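\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Holding Multiple Collectives Together:\\ Approximate Stability in Algorithmic Collective Action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Algorithmic Collective Action (ACA), users steer a learning system by editing the data they supply to it. When several collectives with different goals act on one system, any joint plan is exposed to groups that would do better by leaving it. We determine how small this incentive can be made. If all collectives have the same compact convex set of feasible edits, then for every learning algorithm, any number and sizes of collectives, and any nonnegative bounded goals, there is a randomized joint plan such that no splinter group can guarantee all of its members more than twice their expected success. The factor $2$ is optimal. With $k\ge2$ different sets of feasible edits, the optimal factor lies between $k+1$ and $k+2$. For the exact Bayes classifier, unrestricted feature-label edits, and signals that are not already present in the data, the factor drops to $9/8$, up to an additive term that vanishes as the signals become diffuse. This factor is also optimal, and it is attained by maximizing mass-weighted Nash welfare. Maximizing the minimum or the average success gives no finite factor.
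\end{abstract}

\section{Introduction}\label{sec:intro}
Predictive systems are built from data that people produce, and they are then used to make decisions about the same people. This dependence gives users some leverage. Algorithmic Collective Action (ACA) studies how a group can use it, by agreeing on how its members edit their data \cite{hardt}.

A movement is seldom a single group. Tenant unions, neighborhood associations and campaign organizations may address the same platform while wanting different things from it. Battiloro et al.\ \cite{battiloro25} modeled this situation as an ensemble of collectives, each with its own size and its own measure of success. The ensemble also pursues a global measure, such as the success of its worst-off member.

This work asks whether such an ensemble can hold together. A joint plan asks some collectives to give way to others, or to spend their data on the goals of others. Any subset of them may refuse and run its own campaign. There are exponentially many such subsets, their members cannot be compensated with money, and the learning algorithm may couple their actions in an arbitrary way. It is therefore not evident that some plan is even approximately acceptable to all of them. We show that one always is, and that the approximation depends on neither the algorithm nor the number of collectives. It depends only on how many different editing capabilities there are.

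\textbf{Related Works.} ACA was formalized for one collective in \cite{hardt} and given a statistical treatment in \cite{gauthier}. The work in \cite{bendov} showed that success varies considerably with the learning algorithm, and the experiments in \cite{karan} showed that two collectives can interfere strongly. Our starting point is the framework of \cite{battiloro25}, later extended to finite samples and unplanting in \cite{battiloro26}. Both papers lower-bound the success of prescribed strategies against a nearly Bayes-optimal classifier. They do not study whether the collectives would keep to those strategies.

Our stability notions are multiplicative versions of the $\alpha$-core and the $\beta$-core of Aumann \cite{aumann}. Scarf \cite{scarf71} proved that the $\alpha$-core is nonempty for continuous quasi-concave payoffs, a condition that already fails for the Bayes classifier. The closest quantitative result is due to Bachrach et al.\ \cite{bachrach}. For superadditive games with transferable utility, they obtained a factor of order $\sqrt M$ for $M$ players, and a factor $2$ when the value of a coalition depends only on its size. In our setting utility is not transferable, and what a coalition can achieve depends on which goals its members have. Approximate cores are also studied in participatory budgeting \cite{fain16,fain18,munagala}, where a deviating group spends its share of a budget without opposition. The use of Nash welfare to obtain core guarantees comes from that literature. The recent preprint \cite{robustcore} studies the approximability of a robust core, in which a coalition's allocation must be good under every completion by the others.

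We use several existing techniques. Rounding a fractional solution obtained from Scarf's work \cite{scarf67} is an established method in matching \cite{nguyen}, and the passage from integrality gaps to lotteries is due to \cite{carr}. Our rounding problem is budgeted maximum coverage \cite{khuller}. Pipage rounding bounds the integrality gap of its linear program by $2e/(e-1)$ \cite{ageev,amanatidis}, and an augmented greedy algorithm is within a factor $2$ of the \emph{integral} optimum \cite{yaroslavtsev}. We need a factor $2$ against the \emph{fractional} optimum, of which we know no earlier proof. In classification we use the optimal distributions of the two-player General Lotto game \cite{sahuguet,hart}. Work on alliances in such games has mostly concerned transfers between two players with a common adversary \cite{kovenock,shah}.

\textbf{Contribution.} We call a randomized joint plan a \emph{pact}, and we measure its stability by the factor that a splinter group can guarantee to gain when the remaining collectives may oppose it. When all collectives have the same feasible edits, we prove that the best factor valid for all learning algorithms is exactly $2$ (Theorem~\ref{thm:two}). With $k\ge2$ editing capabilities it lies between $k+1$ and $k+2$ (Theorem~\ref{thm:types}). This covers ensembles that mix feature-label and feature-only collectives, a case raised in \cite{battiloro25}. For the exact Bayes classifier with unrestricted edits and new, diffuse signals, the best factor is $9/8$ up to a vanishing additive term, and a convex program yields a pact that attains it (Theorem~\ref{thm:bayes}). In that same setting, maximizing either global success measure of \cite{battiloro25} can be arbitrarily unstable (Proposition~\ref{prop:global}).

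\section{Pacts among Multiple Collectives}\label{sec:model}
We use the population model of \cite{battiloro25}, and we let groups of collectives choose their strategies together.

\textbf{Data Space and Masses.} The data space $Z=X\times Y$ is finite, and $\Delta(Z)$ is the set of distributions on it. The unedited population has distribution $P_0\in\Delta(Z)$. There are $M$ collectives, with masses $\alpha_c>0$ and total mass $\bar\alpha=\sum_c\alpha_c<1$. If collective $c$ edits its data to have distribution $P_c$, the firm observes
\begin{equation}\label{eq:mixture}
P=(1-\bar\alpha)P_0+\sum_{c=1}^M\alpha_cP_c .
\end{equation}

\textbf{Capability Types.} The collectives are partitioned into $k$ nonempty types. A collective of type $j$ may choose any $P_c$ in a nonempty compact convex set $\Q_j\subseteq\Delta(Z)$. Convexity means that members may toss a coin to choose between two feasible edits.

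In \cite{battiloro25} every collective is a random slice of the population. If all of them have the same space of randomized strategies, they can produce the same distributions, so $k=1$. Unrestricted feature-label edits give $\Q_1=\Delta(Z)$. Unrestricted feature-only edits give all distributions with the same label marginal as $P_0$. An ensemble with collectives of both kinds has $k=2$. Types can also describe collectives recruited from different subpopulations.

\textbf{Learning Algorithm and Success.} The success of collective $c$ is a Borel function $F_c:\Delta(Z)\to[0,1]$. The value $F_c(P)$ is the expected score that $c$ gives to the model trained on $P$. The functions $F_c$ encode both the algorithm and the goals, and we assume nothing else about them.

We call an instance \emph{continuous} if every $F_c$ is continuous. This holds for every algorithm that trains on a fixed number of independent samples from $P$, because $F_c$ is then a polynomial in $P$.

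\textbf{Coalitions, Plans, and Pacts.} A coalition is a nonempty set $T\subseteq[M]$, and its \emph{outsiders} are $[M]\setminus T$. Let $\alpha_j(T)$ be the total mass of its members of type $j$. By convexity, the set of its possible contributions to \eqref{eq:mixture} is the Minkowski sum
\begin{equation}\label{eq:K}
K_T=\sum_{j=1}^k\alpha_j(T)\,\Q_j ,\qquad K_\emptyset=\{0\}.
\end{equation}
A \emph{plan} for $T$ is a Borel probability measure on $K_T$. For plans $\sigma$ of $T$ and $\tau$ of its outsiders, let
\[
S_c(\sigma,\tau)=\mathbb E\,F_c\big((1-\bar\alpha)P_0+q+q'\big),\qquad q\sim\sigma,\ q'\sim\tau\ \text{independent}.
\]
A \emph{pact} is a plan for $[M]$. We write $S_c$ for the expected success of $c$ under the pact being discussed.

\textbf{Stability and Enforceability.} A coalition $T$ \emph{guarantees} $v\in\R^T$ if it has a plan $\sigma$ with $S_c(\sigma,\tau)\ge v_c$ for all $c\in T$ and all $\tau$. Let $\gamma\ge1$ and $\zeta\ge0$.
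\begin{description}
\item[(Stable)] A pact is $(\gamma,\zeta)$-stable if no coalition $T$ guarantees a vector $v$ with $v_c>\gamma S_c+\zeta$ for all $c\in T$.
\item[(Enforceable)] A pact is $(\gamma,\zeta)$-enforceable if, for every coalition $T$, the outsiders have a plan $\tau$ such that every plan $\sigma$ of $T$ leaves some $c\in T$ with $S_c(\sigma,\tau)\le\gamma S_c+\zeta$.
\end{description}
We omit $\zeta$ when it is zero. Enforceability implies stability. It allows the splinter group to choose its plan after learning the plan of the outsiders, though not the outcome of their lottery.

\section{Stable Pacts for Arbitrary Learning Algorithms}\label{sec:general}
Our main result concerns collectives with a common capability.

\begin{theorem}\label{thm:two}
Let $k=1$. Every instance has a $2$-stable pact, and every continuous instance has a $2$-enforceable pact. For every $\gamma<2$, some continuous instance has no $\gamma$-stable pact.
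\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:proofs}.

The lower bound uses only signal planting against the Bayes classifier, or against its empirical version. When capabilities differ, the factor grows with the number of types and is still independent of $M$.

\begin{theorem}\label{thm:types}
Let $k\ge2$. Every instance has a $(k+2)$-stable pact, and every continuous instance has a $(k+2)$-enforceable pact. For every $\gamma<k+1$, some instance with $k$ types has no $\gamma$-stable pact.
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:proofs}.

\textbf{Discussion.} The upper bounds have three ingredients.
\begin{description}
\item[(Claims)] Scarf's theorem gives a vector of claims $u$ that no coalition can exceed. It also gives a fractional partition of the ensemble into coalitions, each of which can secure the claims of its own members.
\item[(Simulation)] The firm sees only the mixture \eqref{eq:mixture}, so it cannot tell who made an edit. The ensemble can therefore run the campaigns of several coalitions at once, even overlapping ones, if their masses fit in the total. Each campaign withstands arbitrary opposition, so it withstands the other campaigns.
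\item[(Covering)] We construct a lottery over sets of campaigns that fit. For $k=1$, it includes a campaign for each given collective with probability greater than $1/2$. This is the main technical step.
\end{description}

\textbf{On Lotteries and Opposition.} Neither can be dropped. Suppose that collectives of equal mass want distinct labels at one feature point that carries no baseline data. With three collectives, a deterministic pact leaves two of them with success $0$ under the Bayes classifier, and those two can guarantee $1/2$ each. If outsiders simply stopped acting after a split, each of $M$ such collectives could obtain success $1$ alone, while every pact gives one of them at most $1/M$.

\section{Stable Pacts in Classification}\label{sec:class}
Theorem~\ref{thm:two} is an existence result, and its lower bound uses a signal that cannot be divided. For the Bayes classifier with signals spread over many points, an explicit pact does better. In this section $k=1$ and $\Q_1=\Delta(Z)$.

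\textbf{Bayes Classifier.} The firm deploys $m_P(x)=\operatorname{argmax}_yP(x,y)$. Ties, including those at points without data, are broken by a fixed order on $Y$. Let $m_0=m_{P_0}$.

\textbf{Additive Goals.} We assume that $F_c(P)=\sum_xf_c(x,m_P(x))$, where $f_c\ge0$ is not identically zero. Planting a signal $g_c:X\to X$ with target $y_c^*$ \cite{hardt,battiloro25} is the case
\[
f_c(x,y)=\Pr_{x'\sim P_0}[g_c(x')=x]\cdot 1\{y=y_c^*\}.
\]
Unplanting \cite{gauthier,battiloro26} uses $1\{y\ne y^*_c\}$ instead. The two kinds of goal may be mixed, and signals and targets may overlap arbitrarily.

\textbf{Fresh and Diffuse Signals.} An instance is \emph{fresh} if $F_c(P_0)=0$ for all $c$, so that no collective has any success before the action. It is \emph{$\eta$-diffuse} if $f_c(x,y)\le\eta$ for all $c,x,y$.

\textbf{The Nash Pact.} Let $a_c=\alpha_c/\bar\alpha$ be the share of collective $c$. The share of the ensemble that is needed to bring label $y$ level with $m_0(x)$ at $x$ is
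\[
r(x,y)=\frac{1-\bar\alpha}{\bar\alpha}\big(P_0(x,m_0(x))-P_0(x,y)\big)\ge0 .
\]
Define
\[
\mathcal R=\Big\{z\in\Delta(Y)^X:\ \sum_{x,y}r(x,y)z(x,y)\le1\Big\},\qquad U_c(z)=\sum_{x,y}f_c(x,y)z(x,y).
\]
Let $z^*$ solve the convex program
\begin{equation}\label{eq:nash}
\max_{z\in\mathcal R}\ \sum_{c=1}^Ma_c\log U_c(z),
\end{equation}
and put $U_c^*=U_c(z^*)$. A \emph{Nash pact} of an $\eta$-diffuse instance is a pact with $S_c\ge U_c^*-\eta$ for every $c$. The proof below builds one by rounding $z^*$.

\begin{theorem}\label{thm:bayes}
Consider the Bayes classifier with unrestricted feature-label edits and additive goals.
\begin{enumerate}
\item[(a)] Every fresh $\eta$-diffuse instance has a Nash pact, and every such pact is $(9/8,3\eta)$-enforceable. For coalitions of mass at most $\bar\alpha/2$, the factor $9/8$ can be replaced by $1$.
\item[(b)] For every $\gamma<9/8$ there is $\zeta>0$ such that, for every $\eta>0$, some fresh $\eta$-diffuse planting instance with three collectives has no $(\gamma,\zeta)$-stable pact.
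\end{enumerate}
\end{theorem}
\textbf{Proof.} See Appendix~\ref{app:proofs}.

\textbf{On Global Success.} The objective in \eqref{eq:nash} is the logarithm of the mass-weighted geometric mean of the successes. This mean lies between the two measures of \cite{battiloro25}, namely $S_{\min}=\min_cS_c$ and $S_{\mathrm w}=\sum_ca_cS_c$. Neither of those can take its place. For general learning algorithms, no global measure suffices.

\begin{proposition}\label{prop:global}
(a) For all $\gamma\ge1$ and $\eta>0$, there is a fresh $\eta$-diffuse planting instance with the Bayes classifier in which no pact maximizing $S_{\mathrm w}$ is $(\gamma,1/5)$-stable. The same holds for $S_{\min}$.

(b) Let $\gamma<M$. No rule that selects a success vector using only the masses and the set of success vectors of pacts is $\gamma$-stable for all learning algorithms, even when $k=1$.
\end{proposition}
\textbf{Proof.} See Appendix~\ref{app:proofs}.

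\textbf{On Masses and Alignment.} Under a Nash pact, fully aligned collectives pool their masses. Suppose that collectives of total share $s$ have the same goal $f_c$. The optimality condition \eqref{eq:foc} below then gives each of them $S_c\ge s\max_{z\in\mathcal R}U_c(z)-\eta$. This bound does not depend on the number of rivals or on how much their signals overlap.

\section{A Use Case in Climate Adaptation}\label{sec:example}
We illustrate the results with a variant of the municipal example in \cite{battiloro25}. A city trains a classifier that recommends an intervention from a resident's report. Three associations hold $50\%$, $30\%$ and $20\%$ of the organized residents. They want reports of a new kind to lead to street trees, cool roofs and rain gardens, respectively. Assume that such reports come in many equally likely forms, that none appears in the existing data, and that the classifier is Bayes-optimal with ``no action'' as its default. We ignore terms of order $\eta$.

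Maximizing $S_{\mathrm w}$ assigns every report to street trees. The two smaller associations can then leave and guarantee half of the reports between them. Maximizing $S_{\min}$ gives each association one third, and the largest can then leave and guarantee one half. The Nash pact gives $(0.5,0.3,0.2)$. No single association gains by leaving it. The most profitable split joins the largest and the smallest, and raises their combined success from $0.7$ to $11/14$, a gain of about $12\%$. Theorem~\ref{thm:bayes} bounds such gains by $12.5\%$ for any number of associations with fresh, diffuse signals.

\section{Future Directions}
For $k\ge2$ we have not determined the optimal factor within $[k+1,k+2]$. Replacing $k+2$ by $k+1$ in Lemma~\ref{lem:cover} would settle it. We also do not know the optimal factor for the Bayes classifier with diffuse signals when some collectives defend predictions that the baseline already makes.

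The pacts of Section~\ref{sec:general} come from fixed-point theorems, and we give no efficient way to find them. All of our pacts also presuppose knowledge of $P_0$ and of the goals. It would be useful to estimate \eqref{eq:nash} from the collectives' own samples, in the manner of \cite{gauthier,battiloro26}, and to study incentives to misreport goals.

\section{Conclusion}
Collectives with a common editing capability always have a $2$-stable pact, whatever their goals and whatever the firm's algorithm, and the factor $2$ cannot be improved. With $k\ge2$ capabilities the optimal factor is between $k+1$ and $k+2$. For the Bayes classifier with unrestricted edits and fresh, diffuse signals, mass-weighted Nash welfare attains the optimal factor $9/8$, up to a vanishing additive term.

\appendix
\section{Proofs}\label{app:proofs}
Let $\gamma_1=2$ and $\gamma_k=k+2$ for $k\ge2$. Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector.

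\subsection{Covering and Simulation}
The first lemma bounds the integrality gap of budgeted coverage by $2$. For the induction to work, the statement must also give credit for fractional budget that is left unspent.

\begin{lemma}\label{lem:one}
Let $w$ be a nonnegative weight function on a finite set. Let $(T_i)_{i\in I}$ be finitely many subsets, with costs $s_i\in(0,1]$ and multipliers $\delta_i\ge0$. Put
\[
\kappa=\sum_i\delta_is_i,\qquad L=\sum_cw(c)\min\Big\{1,\sum_{i:\,c\in T_i}\delta_i\Big\}.
\]
If $L\ge\kappa+\max\{1,\kappa\}$, then some subfamily of total cost at most $1$ has a union of weight at least $1$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. The hypothesis gives $L\ge1$, so $I$ is nonempty and $\kappa>0$. If $\kappa>1$, divide all multipliers by $\kappa$. The new cost is $1$, and the new value of $L$ is at least $L/\kappa\ge2$. We may therefore assume that $\kappa\le1$ and $L\ge1+\kappa$. We may also assume that $w(T_i)<1$ for all $i$, since otherwise one set suffices.

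\textit{First step: choosing a set.} Let $i_0$ maximize $w(T_i)/s_i$, and write $s=s_{i_0}$ and $v=w(T_{i_0})$. Then
\[
2\kappa\le L\le\sum_i\delta_iw(T_i)\le\frac vs\,\kappa ,
\]
so $2s\le v<1$. Hence $\theta:=s/(1-s)$ satisfies $0<\theta\le 2s\le v<1$.

Let $J=\{i:s_i\le1-s\}$, which contains $i_0$. Define $L'$ in the same way as $L$, using only the indices in $J$, and put
\[
A=\frac1{1-s}\sum_{i\in J}\delta_is_i\le1+\theta .
\]
For $i\notin J$ we have $w(T_i)<1<s_i/(1-s)$. Therefore $L-L'\le\sum_{i\notin J}\delta_iw(T_i)\le(1+\theta)\kappa-A$, and so
\begin{equation}\label{eq:Llow}
L'\ge1-\theta\kappa+A\ge1-\theta+A .
\end{equation}
The choice of $i_0$ gives $L'\le(v/s)\sum_{i\in J}\delta_is_i=vA/\theta$. Together with \eqref{eq:Llow}, this yields
\[
A\ge vA\ge\theta(1-\theta+A).
\]
Comparing the outer terms shows that $A\ge\theta$. The second inequality then gives
\begin{equation}\label{eq:vA}
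vA\ge\theta .
\end{equation}

\textit{Second step: the residual instance.} Delete the points of $T_{i_0}$ and keep only the indices in $J\setminus\{i_0\}$. Divide the weights by $1-v$ and the costs by $1-s$. The new costs lie in $(0,1]$, and the new parameters satisfy
\[
\tilde\kappa\le A,\qquad \tilde L\ge\frac{L'-v}{1-v}.
\]
To apply the induction hypothesis it is enough to show that $L'-v\ge(1-v)(A+\max\{1,A\})$. By \eqref{eq:Llow} and \eqref{eq:vA},
\[
L'-v\ge1-v+A-vA=(1-v)(1+A),
\]
which settles the case $A\le1$. If $1<A\le1+\theta$, then \eqref{eq:Llow} gives
\[
L'-v-2(1-v)A\ge1-\theta-v+(2v-1)A .
\]
The right side is affine in $A$. At $A=1$ it equals $v-\theta\ge0$. At $A=1+\theta$ it equals $v-2\theta(1-v)$, which is at least $v-2s\ge0$ because $1-v\le1-s$. So it is nonnegative on the whole interval.

Induction now gives a subfamily of original cost at most $1-s$ that covers original weight at least $1-v$ outside $T_{i_0}$. Adding $T_{i_0}$ completes the proof.
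\end{proof}

\begin{lemma}\label{lem:cover}
Let $T_1,\dots,T_n\subseteq[M]$ have cost vectors $s_i\in[0,1]^k\setminus\{0\}$. Suppose that there are $\delta_i\ge0$ with $\sum_i\delta_is_i\le\one$ and $\sum_{i:\,c\in T_i}\delta_i\ge1$ for all $c\in[M]$. Call $I\subseteq[n]$ affordable if $\sum_{i\in I}s_i\le\one$. Then there is a random affordable set $I$ such that
\[
\Pr\Big[c\in\bigcup_{i\in I}T_i\Big]>\frac1{\gamma_k}\qquad\text{for every }c\in[M].
\]
\end{lemma}

\begin{proof}
There are finitely many sets $I$. So we can multiply all costs by some $\kappa<1$, close to $1$, without changing which sets are affordable. After doing so, $\sum_i\delta_is_i\le\kappa\one$. Let $\Gamma=1+\kappa$ if $k=1$, and $\Gamma=2+k\kappa$ otherwise. In both cases $\Gamma<\gamma_k$.

By the minimax theorem for finite games, it suffices to prove the following: for every nonnegative weight function $w$ on $[M]$ with total weight $\Gamma$, some affordable set covers weight at least $1$. For $k=1$ this follows from Lemma~\ref{lem:one}, because $L=1+\kappa$.

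Let $k\ge2$, and suppose that every affordable set covers weight less than $1$. Build an affordable set greedily. At each step, consider the indices that can be added without losing affordability and that cover positive new weight. Add one that maximizes the new weight divided by $\|s_i\|_1$, and stop when there is none. Let $i_1,i_2,\dots$ be the chosen indices and $\rho_1,\rho_2,\dots$ their ratios. The ratios are nonincreasing, since the set of candidates and their new weights can only shrink. Put
\[
y=\sum_t\rho_ts_{i_t}\in\R_{\ge0}^k .
\]
The weight covered at the end is $W=\|y\|_1<1$. Let $z_i<1$ be the weight of the part of $T_i$ that is left uncovered. We claim that
\begin{equation}\label{eq:dual}
z_i\le\|s_i\|_1+y\cdot s_i\qquad\text{for every }i .
\end{equation}

Assume that $z_i>\|s_i\|_1$, as otherwise there is nothing to prove. Then $i$ was not chosen and cannot be added at the end, although it could be added at the start. Let $t$ be the step after which it first fails to fit, and let $j$ be a coordinate in which it fails. Write $a=s_{i,j}$ and $\rho=\rho_t$. Index $i$ was a candidate at step $t$, so $z_i\le\rho\|s_i\|_1$. Hence $\rho>1$ and
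\[
z_i-\|s_i\|_1\le\min\{1-a,\ 1-1/\rho\}.
\]
Also $1>y_j\ge\rho\sum_{t'\le t}s_{i_{t'},j}>\rho(1-a)$. It follows that $a>1-1/\rho$ and $y\cdot s_i\ge\rho a(1-a)$. If $a\ge1/\rho$, then $\rho a(1-a)\ge1-a$. Otherwise $1-1/\rho<a<1/\rho$, and the concavity of $a(1-a)$ gives $\rho a(1-a)\ge1-1/\rho$. This proves \eqref{eq:dual}.

Every point has total multiplier at least $1$. Summing \eqref{eq:dual} with the multipliers $\delta_i$ therefore gives
\[
\Gamma-W\le\sum_i\delta_iz_i\le k\kappa+W .
\]
So $W\ge1$, a contradiction.
\end{proof}

Say that a coalition $T$ \emph{reaches} $v\in\R^T$ if for every plan $\tau$ of its outsiders there is a plan $\sigma$ with $S_c(\sigma,\tau)\ge v_c$ for all $c\in T$. The next lemma is the classical superadditivity argument for these notions \cite{aumann}, extended to overlapping coalitions by means of \eqref{eq:K}.

\begin{lemma}\label{lem:sim}
Let $(T_i)_{i\in I}$ be finitely many coalitions with $\sum_i\alpha_j(T_i)\le\alpha_j([M])$ for every type $j$, and let $v\in\R^M$. Suppose that each $T_i$ guarantees $v|_{T_i}$, or that the instance is continuous and each $T_i$ reaches $v|_{T_i}$. Then some pact has $S_c\ge v_c$ for all $c\in\bigcup_iT_i$.
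\end{lemma}

\begin{proof}
Fix any $q_0\in\sum_j\big(\alpha_j([M])-\sum_i\alpha_j(T_i)\big)\Q_j$. For $a,b\ge0$, convexity gives $a\Q_j+b\Q_j=(a+b)\Q_j$. Thus for all choices of $q_i\in K_{T_i}$,
\[
q_0+\sum_{l\in I}q_l\in K_{[M]},\qquad q_0+\sum_{l\in I\setminus\{i\}}q_l\in K_{[M]\setminus T_i}.
\]
Given plans $\sigma=(\sigma_i)_{i\in I}$, draw $q_i\sim\sigma_i$ independently. The law of the first sum is a pact. The law $\tau_i(\sigma)$ of the second sum is a plan for the outsiders of $T_i$. Under this pact, $S_c=S_c(\sigma_i,\tau_i(\sigma))$ for every $i$. In the first case of the lemma, we finish by letting each $\sigma_i$ be a plan that guarantees $v|_{T_i}$.

In the second case, define
\[
B_i(\sigma)=\big\{\sigma_i':\ S_c(\sigma_i',\tau_i(\sigma))\ge v_c\ \text{ for all }c\in T_i\big\}.
\]
These sets are convex, and they are nonempty because $T_i$ reaches $v|_{T_i}$. The spaces of plans are convex and weakly compact. Since $F_c$ is continuous, $S_c(\sigma'_i,\tau_i(\sigma))$ is weakly continuous in $(\sigma_i',\sigma)$, so $\prod_iB_i$ has a closed graph. A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \cite{glicksberg}. A fixed point of $\prod_iB_i$ gives the required pact.
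\end{proof}

\subsection{Proofs of Theorems~\ref{thm:two} and~\ref{thm:types}}
A family $\mathcal B$ of coalitions is \emph{balanced} if there are $\delta_T\ge0$ with $\sum_{T\in\mathcal B:\,c\in T}\delta_T=1$ for all $c\in[M]$. We use Scarf's theorem \cite{scarf67,shapley} in the following form.

\begin{quote}
For each coalition $T$, let $V(T)\subseteq\R^M$ be nonempty, closed and downward closed. Assume that membership in $V(T)$ depends only on the coordinates in $T$, and that those coordinates are bounded above on $V(T)$. If $\bigcap_{T\in\mathcal B}V(T)\subseteq V([M])$ for every balanced $\mathcal B$, then some $u\in V([M])$ lies in the interior of no $V(T)$.
\end{quote}

\begin{proof}[Proof of the upper bounds]
We treat stability and enforceability together. The word ``attains'' means ``guarantees'' in the first case. It means ``reaches'' in the second case, where the instance is continuous.

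\textit{First step: the claims.} Let $V(T)$ be the closure of $\{u\in\R^M:T\text{ attains }u|_T\}$. Since $0\le F_c\le1$, this set contains every $u$ with $u|_T\le0$, and all its elements satisfy $u|_T\le\one$. It is downward closed. Let
\[
\widetilde V=\bigcup_{\mathcal B\text{ balanced}}\ \bigcap_{T\in\mathcal B}V(T).
\]
This finite union is closed, downward closed and bounded above by $\one$, and it contains $V([M])$. After replacing $V([M])$ by $\widetilde V$, all hypotheses of Scarf's theorem hold. We obtain a vector $u$ and a balanced family $\mathcal B$ such that, for the original sets,
\begin{equation}\label{eq:scarf}
u\in V(T)\ \text{ for }T\in\mathcal B,\qquad u\notin\operatorname{int}V(T)\ \text{ for every coalition }T .
\end{equation}
Applying the second property to singletons gives $u\ge0$. For every $\epsilon\in(0,1)$, each $T\in\mathcal B$ attains $(1-\epsilon)u|_T$. Indeed, attained vectors approach $u|_T$, and coordinates with $u_c=0$ impose no constraint.

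\textit{Second step: the pact.} Give $T\in\mathcal B$ the cost vector $s_T=(\alpha_j(T)/\alpha_j([M]))_{j\le k}$. The balancing weights satisfy $\sum_T\delta_T\alpha_j(T)=\alpha_j([M])$, so $\sum_T\delta_Ts_T=\one$. By Lemma~\ref{lem:cover}, there are $p>1/\gamma_k$ and a random affordable subfamily of $\mathcal B$ that covers each collective with probability at least $p$. Choose $\epsilon>0$ with $p(1-\epsilon)\ge1/\gamma_k$.

Our pact draws this subfamily and then runs the pact that Lemma~\ref{lem:sim} provides for it, with $v=(1-\epsilon)u$. Success is nonnegative, so
\[
S_c\ge p(1-\epsilon)u_c\ge u_c/\gamma_k\qquad\text{for every }c .
\]
If a coalition $T$ attained a vector $v$ with $v_c>\gamma_kS_c$ for all $c\in T$, then $u$ would be interior to $V(T)$. This contradicts \eqref{eq:scarf}. When ``attains'' means ``guarantees'', we have proved $\gamma_k$-stability.

\textit{Third step: enforcement.} In the continuous case, fix $T$ and put
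\[
h(\tau)=\max_\sigma\min_{c\in T}\big(S_c(\sigma,\tau)-\gamma_kS_c\big).
\]
This is a continuous function on a compact set, so it has a minimum $h_0$. If $h_0>0$, then $T$ reaches $(\gamma_kS_c+h_0)_{c\in T}$, which the second step excludes. Hence $h(\tau)\le0$ for some $\tau$, as enforceability requires.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Both constructions use equal masses $\alpha$, labels $Y=\{0,\dots,M\}$, and a baseline $P_0$ concentrated on one pair $(x_0,0)$. Collective $c$ wants label $c$, and at most one collective succeeds at a time, so $\sum_cS_c\le1$ under every pact. If a coalition $T$ guarantees every probability vector on $T$, then a $\gamma$-stable pact must satisfy
\begin{equation}\label{eq:block}
\gamma\sum_{c\in T}S_c\ge1 .
\end{equation}

\textit{One type.} We embed the majority game. Let $X=\{x_0,x_1\}$, $M=2n-1$ and $\Q_1=\Delta(Z)$. Every collective plants the signal $g_c\equiv x_1$ against the Bayes classifier. Any $n$ collectives guarantee any probability vector $v$ on themselves: they draw $c\sim v$ and place all their mass on $(x_1,c)$. The $n$ least successful collectives have total success at most $n/(2n-1)$. So \eqref{eq:block} forces $\gamma\ge2-1/n$.

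For a continuous instance, let the firm use the most frequent label at $x_1$ in $N$ independent samples. The drawn label leads every other label at $x_1$ by at least $\alpha$ under $P$. Hence the same plan guarantees $(1-o(1))v$ as $N\to\infty$, uniformly in $v$. Taking $n$ and then $N$ large excludes any given $\gamma<2$.

\textit{Several types.} Let $n$ be odd, and take $n$ collectives of each type. Let $X=\{x_0,\dots,x_k\}$ and $\Q_j=\Delta(\{x_j\}\times Y)$. Define $b^1,\dots,b^k\in\mathbb N^k$ by
\[
b^1_1=\frac{n+1}2,\qquad b^i_i=n\ \ (i\ge2),\qquad b^i_j=1\ \ (j\ne i).
\]
Say that a label $c\ge1$ qualifies if, for some $i$, we have $P(x_j,c)\ge\alpha b^i_j$ for all $j\in[k]$. The sum of any two of the vectors $b^i$, equal or not, exceeds $n$ in some coordinate. So at most one label qualifies under any feasible mixture. The algorithm outputs the constant classifier with the smallest qualifying label, or with label $0$ if none qualifies. A coalition with $b^i_j$ members of each type $j$ then guarantees every probability vector on itself.

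Given a pact, let $\Sigma_j$ be the total success of type $j$. Since $\sum_j\Sigma_j\le1$, one of the numbers $\Sigma_1/2,\Sigma_2,\dots,\Sigma_k$ is at most $1/(k+1)$. Let $i$ be its index, and let $T$ consist of the $b^i_j$ least successful collectives of each type $j$. Then
\[
\sum_{c\in T}S_c\le\sum_j\frac{b^i_j}{n}\,\Sigma_j\le\frac1{k+1}+\frac1n .
\]
For $\gamma<k+1$ and large $n$, this contradicts \eqref{eq:block}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:bayes} and Proposition~\ref{prop:global}}
General Lotto strategies \cite{sahuguet,hart} respect the budget only in expectation. The next lemma respects it exactly, at the price of one exceptional point.

\begin{lemma}\label{lem:rotate}
Let $\ell$ be a probability vector on $X$, let $b,s>0$, and put
\[
\lambda(s,b)=\begin{cases}s/(2b),&s\le b,\\ 1-b/(2s),&s\ge b.\end{cases}
\]
There are a random vector $d\in\R_{\ge0}^X$ with $\sum_xd_x=b$ and a random point $x^\circ\in X$ such that, for every fixed $t\in\R^X_{\ge0}$ with $\sum_xt_x\le s$,
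\[
\mathbb E\sum_{x\ne x^\circ}\ell_x\,1\{d_x\le t_x\}\le\lambda(s,b).
\]
\end{lemma}

\begin{proof}
Let $H=2\max\{s,b\}$ and $\theta=2b/H\le1$. Define $\psi(\omega)=H\max\{0,1-\omega/\theta\}$ on $[0,1)$. This function is convex and has integral $b$. For uniform $\omega$ and any $a\ge0$, we have $\Pr[\psi(\omega)\le a]\le1-\theta+\theta a/H$.

View $[0,1)$ as a circle. Divide it into half-open arcs of lengths $\ell_x$, and rotate all arcs by one uniform angle. Let $d_x$ be the integral of $\psi$ over the arc of $x$, and let $x^\circ$ be the point whose arc contains $0$. For $x\ne x^\circ$ with $\ell_x>0$, the arc is a subinterval of $[0,1)$. Convexity then gives $d_x\ge\ell_x\psi(\omega_x)$, where $\omega_x$ is the midpoint of the arc. Each $\omega_x$ is uniformly distributed, so the expectation in the statement is at most
\[
\sum_{x:\,\ell_x>0}\ell_x\Pr[\psi(\omega_x)\le t_x/\ell_x]\le1-\theta+\frac{\theta s}H=\lambda(s,b).\qedhere
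\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}(a)]
\textit{First step: a Nash pact exists.} Write $z^*$ as a convex combination of vertices of $\mathcal R$. Apart from nonnegativity, $\mathcal R$ is defined by $|X|$ equations and one inequality. So a vertex $z$ has at most $|X|+1$ nonzero entries, and $z(x,\cdot)$ is a point mass for all but at most one $x$. At such an exceptional $x$, the two labels in use have different costs $r$, since otherwise $z$ would not be a vertex. In particular, that point contributes positive cost.

Turn $z$ into a classifier $m$ by resetting the exceptional point to $m_0(x)$. If there is no exceptional point, reset one point of positive cost, if there is any. Then
\[
e:=1-\sum_xr(x,m(x))>0,\qquad \sum_xf_c(x,m(x))\ge U_c(z)-\eta\quad\text{for all }c .
\]
Let the ensemble place mass $\bar\alpha\,(r(x,m(x))+e/|X|)$ on each pair $(x,m(x))$. The total is $\bar\alpha$, and $m(x)$ becomes the unique most likely label at every $x$. Drawing the vertex at random gives a pact with $S_c\ge U_c^*-\eta$.

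\textit{Second step: prices.} Mixing $m_0$ with a small amount of the uniform distribution on labels gives a point of $\mathcal R$ at which every $U_c$ is positive. Hence $U_c^*>0$. The optimality condition for \eqref{eq:nash} is
\begin{equation}\label{eq:foc}
\max_{z\in\mathcal R}\ \sum_ca_c\frac{U_c(z)}{U_c^*}=1 .
\end{equation}
Put $\phi(x,y)=\sum_ca_cf_c(x,y)/U_c^*$. By linear programming duality applied to \eqref{eq:foc}, there are $p\in\R^X$ and $\nu\ge0$ with
\begin{equation}\label{eq:prices}
\phi(x,y)\le p_x+\nu\,r(x,y)\quad\text{for all }x,y,\qquad \sum_xp_x+\nu=1 .
\end{equation}
Freshness gives $\phi(x,m_0(x))=0$. As $r(x,m_0(x))=0$, it follows that $p\ge0$. So $p=(1-\nu)\ell$ for some probability vector $\ell$.

\textit{Third step: the outsiders' plan.} Let $T$ have share $s=\sum_{c\in T}a_c<1$. Apply Lemma~\ref{lem:rotate} with $b=1-s$, and let the outsiders place mass $\bar\alpha d_x$ on $(x,m_0(x))$. Call this plan $\tau$.

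Fix a contribution of $T$, and let $\bar\alpha t_x$ be its total mass at $x$, so that $\sum_xt_x=s$. Let $m$ be the resulting classifier. If $m(x)\ne m_0(x)$, then $t_x\ge r(x,m(x))+d_x$. If $m(x)=m_0(x)$, then $\phi(x,m(x))=0$. In both cases \eqref{eq:prices} gives
\[
\phi(x,m(x))\le(1-\nu)\,\ell_x1\{d_x\le t_x\}+\nu t_x .
\]
The point $x^\circ$ contributes at most $\eta$ to the success of each collective. Sum over $x\ne x^\circ$, take the expectation over $(d,x^\circ)$, and average over any plan $\sigma$ of $T$. This yields
\begin{equation}\label{eq:gain}
\sum_{c\in T}a_c\,\frac{S_c(\sigma,\tau)-\eta}{U_c^*}\le(1-\nu)\,\lambda(s,1-s)+\nu s .
\end{equation}
For $s\le1/2$ we have $\lambda(s,1-s)\le s$. For $s\ge1/2$,
\[
\frac98\,s-\lambda(s,1-s)=\frac{(3s-2)^2}{8s}\ge0 .
\]
So the right side of \eqref{eq:gain} is at most $9s/8$. The weights on the left sum to $s$, and therefore some $c\in T$ has
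\[
S_c(\sigma,\tau)\le\tfrac98U_c^*+\eta\le\tfrac98(S_c+\eta)+\eta\le\tfrac98S_c+3\eta .
\]
When $s\le1/2$, the same argument works with $1$ in place of $9/8$.

Finally, let $T=[M]$. Any classifier that $T$ induces satisfies $r(x,m(x))\le t_x$ for all $x$, so it belongs to $\mathcal R$. By \eqref{eq:foc}, every plan of $T$ leaves some $c$ with success at most $U_c^*\le S_c+\eta$.
\end{proof}

\textbf{The Common-Signal Instance.} Let $X=[n]\times\{0,1\}$ and $Y=\{0,\dots,M\}$, with ties broken toward the smaller label. Let $P_0$ be uniform on the pairs $((i,0),0)$. Every collective plants the signal $g_c(i,\cdot)=(i,1)$, with target $y_c^*=c$. The instance is fresh and $(1/n)$-diffuse. Every pact has $\sum_cS_c\le1$, and every probability vector on $[M]$ is the success vector of some pact.

Let $T$ have share $b<1$, and let $v$ be a probability vector on $T$. Apply Lemma~\ref{lem:rotate} with $\ell$ uniform on the $n$ signal points and $s=1-b$. The coalition draws $c\sim v$, independently of $d$, and places mass $\bar\alpha d_x$ on $(x,c)$. Label $c$ then wins at every signal point where $\bar\alpha d_x$ exceeds the outsiders' total mass there. Therefore
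\begin{equation}\label{eq:guar}
T\ \text{ guarantees }\ \big(1-\lambda(1-b,b)-1/n\big)\,v .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}(b)]
Put $\zeta=(9/8-\gamma)/6$, so that $\frac23\gamma+2\zeta<\frac34$. Take the common-signal instance with three equal masses. Choose $n\ge1/\eta$ so large that $\frac23\gamma+2\zeta<\frac34-\frac1n$. Under any pact, the two least successful collectives have total success at most $2/3$. By \eqref{eq:guar} with $b=2/3$, they guarantee any division of $\frac34-\frac1n$. Some division gives each of them more than $\gamma S_c+\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
(a) Use the common-signal instance with $n>\max\{20,1/\eta\}$. For $S_{\mathrm w}$, take two collectives with shares $2/3$ and $1/3$. Every maximizer has $S_2=0$. By \eqref{eq:guar}, collective $2$ guarantees $\frac14-\frac1n>\frac15$.

For $S_{\min}$, take $M>4\gamma$ collectives, and let the first have share $1/2$. Every maximizer has $S_1=1/M$. By \eqref{eq:guar}, collective $1$ guarantees $\frac12-\frac1n>\frac\gamma M+\frac15$.

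(b) Let $X=\{x_0,x_1\}$, $Y=[M]$ and $\Q_1=\Delta(Z)$, and let $P_0$ give no mass to $x_1$. Collective $c$ succeeds when the prediction at $x_1$ is $c$. For each $c$, fix an order of the labels that starts with $c$. Let algorithm $\mathcal A_c$ predict the first label in this order that has positive mass at $x_1$, or $c$ if there is none.

For all $M$ algorithms, the success vectors of pacts are exactly the probability vectors on $[M]$. The rule therefore selects the same vector for all of them, and this vector has $S_c\le1/M$ for some $c$. Under $\mathcal A_c$, collective $c$ guarantees success $1$ by placing its mass on $(x_1,c)$. Since $\gamma<M$, a pact with the selected success vector is not $\gamma$-stable.
\end{proof}

\end{document}
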